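# Causal Discovery with No False Positives: Optimal Recall without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a causal graph can be reported if nothing false may be reported? We study methods that output a single CPDAG which, with probability $1-\alpha$, entails no conditional dependence beyond those of the true DAG. For bounded-degree models on $n$ variables, we show that $\exp((\log n)^\gamma)$ samples buy a fraction $(1+\gamma)/2$ of the edges. We give a polynomial-time algorithm whose error guarantee needs only bounded in-degree and valid $p$-values, with no faithfulness or Gaussianity. It attains this recall on every bounded-degree DAG for well-conditioned linear Gaussian models with random parameters. On some DAGs no method does better, up to a term that vanishes as the degree grows. Thus logarithmically many samples certify almost half of the edges, polylogarithmically many can do essentially no better, and any fixed power of $n$ certifies almost all of them.

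## 1 Introduction

A learned causal graph makes many claims at once, because every d-connection asserts a dependence. A scientist who wants to act on any of these claims needs all of them to be supported by the data, and may accept missing edges in return.

Early work on false positives in causal discovery targeted the false discovery rate of edges (Li and Wang, 2009; Strobl et al., 2019). Taeb et al. (2024) defined false discoveries through the inclusion order on Markov equivalence classes, which also accounts for orientations. The closest work to ours is by Jahn et al. (2026), who control the resulting false discovery rate in linear Gaussian models under a weak faithfulness condition. Their output is an e-pattern, and their bound concerns the best DAG it represents, which the user cannot identify. Their algorithm can take exponential time and has no guarantee on recall. They ask for methods beyond the Gaussian setting, and for lower bounds on what can be learned under weak faithfulness conditions.

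We consider the stricter requirement that the output is one CPDAG with *no* false discovery. Such an output is a lower confidence bound in the inclusion order. Kang et al. (2026) construct confidence intervals in this order, with asymptotic coverage for faithful Gaussian models. Uniform guarantees are harder to obtain (Robins et al., 2003). They follow from strong faithfulness (Kalisch and Bühlmann, 2007), but that condition fails for a large share of parameters (Uhler et al., 2013).

**Contributions.** We determine the price of this requirement in recall, that is, in the fraction of true edges retained. We observe $N$ independent samples from a distribution $P^*$ on $n\ge3$ variables. Fix $\Delta\ge2$. Error control uses two assumptions:

1. $P^*$ is Markov with respect to a DAG $G^*$ in which every vertex has at most $\Delta$ parents;
2. valid $p$-values are available for conditional independence given at most $\Delta$ variables.

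A guarantee on recall requires some signal, for which we use a third:

3. $G^*$ has maximum degree at most $\Delta$, and $P^*$ is a linear Gaussian model whose edge weights and noise variances are drawn independently from densities bounded by $\kappa\ge1$. The $p$-values come from the exact two-sided partial correlation test.

Let $\mathcal W$ be the event that the covariance matrix has all eigenvalues in $[1/\kappa,\kappa]$. For example, with weights uniform on $[-\frac1{2\Delta},\frac1{2\Delta}]$ and variances uniform on $[1,2]$, we can take $\kappa=\max(\Delta,8)$, and $\mathcal W$ always holds.

**Theorem 1.** *Fix $\gamma\in[0,1]$ and $\varepsilon\in(0,1)$. The depth-reduced PC algorithm runs in polynomial time and outputs a CPDAG $[\widehat G]$ with the following properties.*

*(a) Under Assumptions 1 and 2, $\Pr(\mathrm{FD}(\widehat G,G^*)=0)\ge1-\alpha$ for every $N$.*

*(b) There is $C=C(\Delta,\kappa,\varepsilon)$ such that, under Assumption 3 and for $N\ge \exp(C(\log n)^\gamma)\log(n/\alpha)$,*
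$$\mathbb E\big[\mathrm{FNR}(\widehat G,G^*)\,\mathbb 1_{\mathcal W}\big]\le\frac{1-\gamma}2+\varepsilon+2\alpha .$$

This trade-off is optimal, even for methods that have unlimited time and need to be valid only for faithful models.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $\Delta\ge2$ and $\gamma\in[0,1)$, there are DAGs $G_n$ on $n$ vertices with maximum degree at most $\Delta$ and the following property. Let $\widehat G$ be any estimator, possibly randomized, that uses $N\le\exp((\log n)^\gamma)$ samples. Suppose it has no false discovery with probability at least $1-\alpha$ in every faithful linear Gaussian model of maximum degree at most $\Delta$. Then in every linear Gaussian model on $G_n$ with weights in $[-\frac1{2\Delta},\frac1{2\Delta}]$ and noise variances in $[1,2]$,*
$$\Pr\Big(1-\mathrm{FNR}(\widehat G,G_n)>\frac{1+\gamma}2+C_0\sqrt{\tfrac{\log\Delta}{\Delta}}\Big)\le2\alpha+o(1)\qquad(n\to\infty).$$

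For large degree and small $\alpha$, the optimal worst-case recall with $\log^2 n\le N\le n$ samples is therefore approximately
$$\frac12\Big(1+\frac{\log\log N}{\log\log n}\Big).$$
In particular, the sample complexity has a transition at recall $1/2$. Below it $O(\log n)$ samples suffice, and above it no power of $\log n$ does.

## 2 Background

### 2.1 Linear Gaussian structural equation models

A linear Gaussian model on a DAG $G$ has the form $\mathbf X=A\mathbf X+\mathbf N$. Here $A_{ji}$ is the weight of the edge $i\to j$, it is zero for non-edges, and $\mathbf N\sim\mathcal N(0,\operatorname{diag}(\mathbf v))$. The covariance matrix is $\Sigma=\Phi\operatorname{diag}(\mathbf v)\Phi^\top$ with $\Phi=(I-A)^{-1}$. We write $\rho_{ij\cdot Z}$ for partial correlations.

### 2.2 Graphical models and false positive error

Write $G\preceq G'$ if every d-separation of $G'$ holds in $G$, and let $\mathrm{Ad}(G)$ be the number of edges. Following Taeb et al. (2024) and Jahn et al. (2026), let $t$ be the largest value of $\mathrm{Ad}(H)$ over DAGs with $H\preceq\widehat G$ and $H\preceq G^*$, and set
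$$\mathrm{FD}(\widehat G,G^*)=\mathrm{Ad}(\widehat G)-t,\qquad \mathrm{FNR}(\widehat G,G^*)=\frac{\mathrm{Ad}(G^*)-t}{\max(\mathrm{Ad}(G^*),1)} .$$
Both depend only on the equivalence classes, and recall is $1-\mathrm{FNR}$. We have $\mathrm{FD}=0$ exactly when $\widehat G\preceq G^*$, and then $t=\mathrm{Ad}(\widehat G)$.

A *statement* is a pair $(\{i,j\},Z)$ with $Z\subseteq[n]\setminus\{i,j\}$ and $|Z|\le\Delta$. In the analysis we label the vertices so that $1<\dots<n$ is a topological order of $G^*$. The algorithm does not know this order. The *parent statements* are
$$\mathcal P(G^*)=\{(\{i,j\},\mathrm{Pa}(j,G^*)): i<j,\ i\notin \mathrm{Pa}(j,G^*)\}.$$

**Lemma 3** (Kočka et al., 2001). *A DAG $G$ satisfies $G\preceq G^*$ if and only if every statement in $\mathcal P(G^*)$ is a d-separation of $G$.*

## 3 Local consistency

The obstacle to certification is long paths. Consider a Gaussian chain $x_0\to\dots\to x_\ell$ whose consecutive correlations are bounded away from $\pm1$. List its vertices as $x_0,x_\ell,x_1,x_{\ell-1},\dots$, and give each its (at most) two immediate predecessors in the list as parents. The distribution is Markov with respect to this DAG of degree four, and the weight of $x_0\to x_\ell$ is exponentially small in $\ell$. Deleting that edge gives an almost identical distribution for which reporting the chain is a false discovery.

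We therefore ask the data only about small subgraphs. An *oriented graph* is a simple graph with a direction on each edge. It may contain directed cycles.

**Definition 4.** An oriented graph on $W\subseteq[n]$ *fits* a list $\mathcal I$ of statements if it is acyclic and d-separates $i$ and $j$ given $Z\cap W$ for all $(\{i,j\},Z)\in\mathcal I$ with $i,j\in W$. An oriented graph $G$ is *$r$-consistent* with $\mathcal I$ if $G[W]$ fits $\mathcal I$ whenever $|W|\le r$.

It suffices to check connected sets $W$. If the maximum degree is at most $\Delta$, each vertex lies in at most $\Delta^{2k}$ connected sets of size at most $k$, as one sees by walking around a spanning tree.

**Definition 5.** A statement $(\{i,j\},Z)$ is *$r$-local* if $i$ and $j$ are d-connected given $Z\cap W$ in $G^*[W]$ for some $W\ni i,j$ with $|W|\le r$.

Strong faithfulness would require all d-connections to be detectable. We only need the $r$-local ones to be detectable at most vertices. This holds for random parameters, with bounds that do not depend on $n$.

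**Proposition 6.** *Under Assumption 3, for every $b>0$ there is $C_1=C_1(b,\Delta,\kappa)$ such that for all $r\ge2$ and every vertex $i$,*
$$\Pr\big(\mathcal W\text{ holds and some $r$-local }(\{i,j\},Z)\text{ has }|\rho_{ij\cdot Z}|\le e^{-C_1r}\big)\le e^{-br}.$$

Sondhi and Shojaie (2019) also exploit short paths and the decay of long-range effects, under a faithfulness-type assumption. Here such properties affect only recall.

## 4 The depth-reduced PC algorithm

The algorithm uses the constants
$$s=\lceil24\Delta^4/\varepsilon\rceil,\qquad S=\Delta^2s+1,\qquad\Lambda=\Delta^{2(S+\Delta)}.$$
Let $T=2^\tau$ be the least power of two exceeding $2S\Lambda\log(n\Lambda)$, and put
$$D=s^22^{\lceil\gamma\tau\rceil},\qquad r=2(\Delta+1)(D+1)S .$$
Then $r=O_{\Delta,\varepsilon}((\log n)^\gamma)$.

> **Algorithm 1: Depth-reduced PC**
> 1. $\widehat{\mathcal I}\leftarrow$ all statements with $p$-value greater than $\alpha/n^2$.
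> 2. $G\leftarrow\mathrm{Orient}(\widehat{\mathcal I})$.
> 3. $\widehat G\leftarrow\mathrm{Certify}(G)$.
> 4. Return the CPDAG of $\widehat G$ if $\widehat G$ is acyclic, and the empty graph otherwise.

### 4.1 Multiple-hypothesis testing

There are fewer than $n^2$ parent statements, and all are true null hypotheses. Hence
$$\Pr\big(\mathcal P(G^*)\subseteq\widehat{\mathcal I}\big)\ge1-\alpha.\tag{1}$$
This is the only probabilistic input to Theorem 1(a).

### 4.2 The orientation step

Let $\Gamma$ be the undirected graph of pairs that have no statement in $\widehat{\mathcal I}$, after deleting all edges at vertices of degree greater than $\Delta$. A *patch* is a connected vertex set of $\Gamma$, and a *triple* is a patch of size three. Fitting refers to $\widehat{\mathcal I}$. The procedure Orient has four steps.

- **(O1)** Call an edge *fixed* if it lies in a patch of size at most $\Delta+2$ that has fitting orientations, all of which direct the edge in the same way. Give it that direction, using any such patch. The other edges are *free* and are directed arbitrarily.
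- **(O2)** While redirecting free edges inside some patch of size at most $\Delta s$ reduces the number of triples that do not fit, do so.
- **(O3)** Delete all edges at vertices of triples that do not fit.
- **(O4)** In the resulting graph, find all connected sets of size at most $r$ that do not fit, and delete all edges at their vertices.

**Proposition 7.** *The output $G$ of Orient has maximum degree at most $\Delta$ and is $r$-consistent with $\widehat{\mathcal I}$. Suppose also that $G^*$ has maximum degree at most $\Delta$ and $\mathcal P(G^*)\subseteq\widehat{\mathcal I}$. Let $B$ be the set of endpoints $i,j$ of the $r$-local statements in $\widehat{\mathcal I}$. Then*
$$(1-\varepsilon/4)\,\mathrm{Ad}(G^*)-\Delta^{2r}|B|\ \le\ \mathrm{Ad}(G)\ \le\ \mathrm{Ad}(G^*).$$

### 4.3 The certification step

The graph $G$ can still make false claims through long paths. We cannot afford to destroy all of them, since some bounded-degree DAGs keep paths of polynomial length after any small constant fraction of the edges is deleted (Schnitger, 1983). The key fact is that the part of $G$ which a sparse true DAG can reorder over long distances can be peeled off in $O(\log n)$ rounds. This resembles parallel tree contraction (Miller and Reif, 1985). Only the paths through these rounds need to be shortened.

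**Peeling.** Start with $G_0=G$. A connected set $K$ of at most $S$ vertices of $G_t$ is *peelable* if at most $(2\Delta^2/s)|K|$ edges of $G_t$ enter it from outside. In round $t=0,\dots,T-1$, choose a maximal family of disjoint peelable sets, called *blocks*. Mark the edges of $G_t$ that enter a block, and obtain $G_{t+1}$ by removing the vertices of the blocks. We call $G_T$ the *core*.

**Depth reduction.** We use a randomized variant of the argument of Erdős et al. (1975) and Valiant (1977). Write round numbers with $\tau$ bits, most significant first. Choose a uniformly random cyclic interval of $\lfloor(1-\gamma)\tau\rfloor$ positions. It consists of at most two ordinary intervals, called *windows*. For each window, choose a uniformly random function from substrings to $[s]$, and replace the substring in that window by its value. This gives each round one of at most $D$ *labels*, which we order lexicographically. Mark every edge between distinct blocks along which the label does not strictly increase.

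Certify returns $G$ with all marked edges deleted.

**Proposition 8.** *Let $G$ be any oriented graph on $[n]$ of maximum degree at most $\Delta$, and let $\widehat G=\mathrm{Certify}(G)$.*

*(a) $\mathbb E\,\mathrm{Ad}(\widehat G)\ge\big(\frac{1+\gamma}2-\frac\varepsilon2\big)\mathrm{Ad}(G)$.*

*(b) If $G^*$ is a DAG of in-degree at most $\Delta$ and $G$ is $r$-consistent with $\mathcal P(G^*)$, then $\widehat G$ is a DAG and $\widehat G\preceq G^*$, for every outcome of the random choices.*

Appendix B proves Propositions 6–8 and derives Theorem 1 from them.

**Complexity analysis.** There are $O(n^{\Delta+2})$ tests. Step (O2) makes $O(n)$ improvements, each found among $O(n)$ patches of constant size. Step (O4) examines at most $n\Delta^{2r}$ sets, which is polynomial because $r=O(\log n)$. Each of the $O(\log n)$ peeling rounds examines $O(n)$ sets.

## 5 The lower bound

The hard graphs have ancestor sets that are trees, and they keep long paths under edge deletion. Put $L=\lfloor\log n/(\log\log n)^2\rfloor$ and $n_0=L\lfloor n/L\rfloor$.

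**Proposition 9.** *There is an absolute constant $c$ with the following property. Let $d\ge2$ be an integer, $\xi=\sqrt{(\log d)/d}$ and $m=dn_0$. For all large $n$ there is a DAG $G$ on $[n]$ with at least $(1-c\xi)m$ edges such that:*

*(a) its maximum degree is at most $6d$, its directed paths have at most $L$ vertices, and its skeleton has no cycle of length at most $2L$;*

*(b) for $1\le\ell\le L$, every subgraph with no directed path of $\ell$ edges has at most $\big(1-\frac{\log(L/\ell)}{2\log(2L)}+c\xi\big)m$ edges.*

A randomized method can avoid any one fixed long path by deleting a few edges at random. The alternative model must therefore falsify many paths at once. The next lemma does this by extending the example in Section 3.

**Lemma 10.** *Let $G$ be a DAG of maximum degree at most $d'$ with at most one directed path between any two vertices, and let $P$ be a linear Gaussian model on $G$. Let $\Pi$ be a family of directed paths with $\ell\ge2$ edges whose last vertices have disjoint ancestor sets. Then there is a DAG $G_\Pi$ of maximum degree at most $2d'+3$ in which both ends of every path in $\Pi$ have no parents. Moreover, some linear Gaussian model $P_\Pi$ on $G_\Pi$, possibly with zero weights, satisfies*
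$$\mathrm{KL}(P\,\|\,P_\Pi)=-\tfrac12\sum_{\pi\in\Pi}\log(1-\rho_\pi^2),$$
*where $\rho_\pi$ is the correlation under $P$ between the ends of $\pi$.*

Theorem 2 follows by choosing $\Pi$ at random (Appendix B).

## 6 Discussion

A single CPDAG with no false discovery can be learned in polynomial time without assuming faithfulness. Its worst-case recall is governed by the cost of reducing a graph of depth about $\log n$ to depth about $\log N$.

The results have several limitations. The constants are very large, and we do not claim that Algorithm 1 is practical. Theorem 2 is a worst-case statement that matches Theorem 1 only up to $O(\sqrt{\log\Delta/\Delta})$, so the exact curve for small degrees remains open. The recall bound averages over parameters, although Propositions 7 and 8 apply to any fixed model for which $B$ is small. We also assume that there are no hidden confounders.

Finally, false discovery is meant in the sense of the inclusion order. Every reported adjacency and d-connection is present in $G^*$. A reported arrow can still point the other way in $G^*$, for instance when a reported collider is shielded by an edge that was missed.

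## References

- Alwen, Blocki and Harsha (2017). Practical graphs for optimal side-channel resistant memory-hard functions. *CCS*.
- Andersson, Madigan and Perlman (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25.
- Boucheron, Bousquet and Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Demko, Moss and Smith (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.
- Erdős, Graham and Szemerédi (1975). On sparse graphs with dense long paths. *Comput. Math. Appl.* 1.
- Jahn, Chandrasekaran, Eberhardt and Schulman (2026). Causal discovery with false positive error control. arXiv:2611.25376.
- Kalisch and Bühlmann (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR* 8.
- Kang, Mazumder, Lembo and Taeb (2026). Interpretable confidence regions for causal discovery. arXiv:2611.17771.
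- Kočka, Bouckaert and Studený (2001). On characterizing inclusion of Bayesian networks. *UAI*.
- Koster (2002). Marginalizing and conditioning in graphical models. *Bernoulli* 8.
- Lauritzen (1996). *Graphical Models*. Oxford University Press.
- Li and Wang (2009). Controlling the false discovery rate of the association/causality structure learned with the PC algorithm. *JMLR* 10.
- Miller and Reif (1985). Parallel tree contraction and its application. *FOCS*.
- Mustafa and Ray (2010). Improved results on geometric hitting set problems. *Discrete Comput. Geom.* 44.
- Robins, Scheines, Spirtes and Wasserman (2003). Uniform consistency in causal inference. *Biometrika* 90.
- Schnitger (1983). On depth-reduction and grates. *FOCS*.
- Sondhi and Shojaie (2019). The reduced PC-algorithm: improved causal structure learning in large random networks. *JMLR* 20.
- Spirtes, Glymour and Scheines (2001). *Causation, Prediction, and Search*. MIT Press.
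- Strobl, Spirtes and Visweswaran (2019). Estimating and controlling the false discovery rate of the PC algorithm using edge-specific p-values. *ACM TIST* 10.
- Sullivant, Talaska and Draisma (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* 38.
- Taeb, Bühlmann and Chandrasekaran (2024). Model selection over partially ordered sets. *PNAS* 121.
- Uhler, Raskutti, Bühlmann and Yu (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.
- Valiant (1977). Graph-theoretic arguments in low-level complexity. *MFCS*.
- Verma and Pearl (1990). Equivalence and synthesis of causal models. *UAI*.

## Appendix A: Additional background

Every vertex counts as its own ancestor and descendant. The *moral graph* of an oriented graph joins two vertices if they are adjacent or have a common child. We use the following known results.

- **(F1)** DAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders (Verma and Pearl, 1990).
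- **(F2)** A CPDAG has no cycle that contains a directed edge and whose directed edges all point the same way around it (Andersson et al., 1997).
- **(F3)** In a DAG, $Z$ d-separates $X$ from $Y$ if and only if it separates them in the moral graph of the subgraph induced by the ancestors of $X\cup Y\cup Z$ (Lauritzen, 1996).
- **(F4)** Vertices $i,j\notin Z$ are d-connected given $Z$ if and only if they are joined by an *open walk*. This is a walk on which every interior occurrence of a collider is in $Z$, and every other interior occurrence is outside $Z$ (Koster, 2002).
- **(F5)** On any DAG, almost all linear Gaussian parameters give a faithful distribution (Spirtes et al., 2001).
- **(F6)** The minor $\det\Phi_{I,U}$ is a signed sum, over systems of vertex-disjoint directed paths from $U$ to $I$, of the products of their edge weights. This is the Lindström–Gessel–Viennot lemma; see Sullivant et al. (2010).
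- **(F7)** Let $\widehat\mu$ be the empirical measure of $m$ independent draws from $\mu$. If a class of sets has at most $Q$ traces on any sample of size $m$, then $\mathbb E\sup_E(\widehat\mu(E)-\mu(E))\le2\sqrt{2\log(2Q)/m}$ (Boucheron et al., 2005).

## Appendix B: Proofs

We begin with the certification step, which carries the error guarantee. In Lemmas 11 and 12, $G$ and $G^*$ are as in Proposition 8(b).

Let $H$ be an induced subgraph of $G$ and $j\in V(H)$. Let $\mathrm{An}_j(H)$ be the set of vertices with a directed path in $H$ to a vertex $\le j$, and let $M_j(H)$ be the moral graph of $H[\mathrm{An}_j(H)]$. Its degrees are at most $\Delta^2$.

The *cluster* $K_j(H)$ is the component of $j$ in the restriction of $M_j(H)$ to vertices $\ge j$. Its *boundary* $\partial_j(H)$ is its set of outside neighbors in $M_j(H)$, all of which are smaller than $j$. Clusters can only shrink when vertices are removed from $H$. A *knot* is a connected set $W$ of at most $S+\Delta$ vertices such that $G[W]$ has a cluster of size greater than $s$.

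**Lemma 11.** *Suppose $j$ is the largest vertex with $|K_j(H)|>s$. Then $|K_j(H)|\le S$, $|\partial_j(H)|\le\Delta$, and $K_j(H)\cup\partial_j(H)$ is a knot.*

*Proof.* Write $K=K_j(H)$, $\partial=\partial_j(H)$ and $W=K\cup\partial$. The set $K\setminus\{j\}$ has at most $\Delta^2$ components in $M_j(H)$. A component with least vertex $j'>j$ lies in $K_{j'}(H)$, because $M_j(H)\subseteq M_{j'}(H)$. Hence $|K|\le\Delta^2s+1=S$ and $|W|\le(\Delta^2+1)S\le r$. In particular, $G[W]$ is a DAG.

Every vertex of $K$ has a directed path to a vertex $\le j$. Before the first such vertex the path stays in $K$, and that vertex lies in $\partial\cup\{j\}$. So every vertex of $G[W]$ is an ancestor of $\partial\cup\{j\}$ in $G[W]$. Also, a child in $\mathrm{An}_j(H)$ of a vertex of $K$ belongs to $W$. Thus every edge of $M_j(H)$ that meets $K$ belongs to the moral graph of $G[W]$. It follows that $W$ is connected and $K_j(G[W])=K$.

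Let $Z=\mathrm{Pa}(j,G^*)$, so that $Z\cap W=Z\cap\partial$. If $\partial\setminus Z$ is nonempty, the moral graph of $G[W]$ has a path from $j$ to $\partial\setminus Z$ that avoids $Z$. By (F3), $j$ is d-connected in $G[W]$ to some $i\in\partial\setminus Z$ given $Z\cap W$. This contradicts $r$-consistency, since $(\{i,j\},Z)\in\mathcal P(G^*)$. Hence $\partial\subseteq Z$, which gives the remaining claims. ∎

**Lemma 12.** *Every cluster of the core has at most $s$ vertices.*

*Proof.* Let $k_t$ be the number of knots contained in $V(G_t)$. Then $k_0\le n\Lambda$. We show that
$$k_{t+1}\le\Big(1-\frac1{2S\Lambda}\Big)k_t.\tag{2}$$
This gives $k_T=0$, and Lemma 11 then gives the claim.

Put $H_1=G_t$. While $H_a$ has a cluster of size greater than $s$, let $j_a$ be the largest vertex with such a cluster. Denote that cluster by $K^a$ and its boundary by $\partial^a$, and set $H_{a+1}=H_a-K^a$. This produces disjoint sets $K^1,\dots,K^q$ with $j_1>\dots>j_q$ and $s<|K^a|\le S$.

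The knots $K^a\cup\partial^a$ are distinct, because later ones avoid $K^a$. Every knot in $V(G_t)$ meets some $K^a$, since $H_{q+1}$ has no cluster of size greater than $s$. Hence $k_t\le qS\Lambda$.

Consider an edge $u\to v$ of $G_t$ that enters $K^a$. If $u\in V(H_a)$, then $u\in\partial^a$. Otherwise $u\in K^b$ for some $b<a$. In that case $v\in\mathrm{An}_{j_a}(H_a)\subseteq\mathrm{An}_{j_b}(H_b)$, so $v\in\partial^b$. Thus every such edge meets one of the boundaries, and there are at most $\Delta^2q$ of them in total.

At least $q/2$ of the sets $K^a$ therefore have at most $2\Delta^2\le(2\Delta^2/s)|K^a|$ entering edges. By averaging, each of these has a connected component that is peelable. By maximality, that component meets a block of round $t$. So round $t$ destroys at least $q/2\ge k_t/(2S\Lambda)$ knots, which proves (2). ∎

**Proof of Proposition 8.** (a) The blocks are disjoint, and $G$ has at most $2\mathrm{Ad}(G)$ non-isolated vertices. So peeling marks at most $(4\Delta^2/s)\mathrm{Ad}(G)$ edges.

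An edge between distinct blocks that peeling does not mark goes from a round $t$ to a round $t'>t$. If the first bit in which $t$ and $t'$ differ is outside the windows, the label increases. That bit is inside a window with probability at most $1-\gamma$. In that case all earlier symbols agree, and the two substrings receive independent uniform values, so the label increases with probability at least $(1-1/s)/2$. The expected fraction of marked edges is therefore at most
$$\frac{4\Delta^2}s+\frac{1-\gamma}2+\frac1{2s}\le\frac{1-\gamma}2+\frac\varepsilon2 .$$

(b) Call a directed path *descending* if its last vertex is its smallest. A descending path in the core that ends at $j$ lies in $K_j(G_T)$, so it has at most $s$ vertices by Lemma 12. A directed path in $\widehat G$ passes through blocks with increasing labels, and it cannot leave the core once it has entered. Hence
$$\text{every descending path in }\widehat G\text{ has at most }(D+1)S\text{ vertices.}\tag{3}$$
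A directed cycle of $\widehat G$ would lie in one block or in the core. In the core, its vertices form a descending path. In both cases it has at most $S$ vertices, contradicting $r$-consistency. So $\widehat G$ is a DAG.

Suppose $\widehat G\not\preceq G^*$. By Lemma 3 and (F4), for some $j$ there is a walk, open given $Z=\mathrm{Pa}(j,G^*)$, from $j$ to a vertex smaller than $j$ and outside $Z$. Take a shortest such walk. All its interior non-colliders exceed $j$, since otherwise it could start later or end earlier. Each vertex of $Z$ occurs at most once, since deleting the part between two occurrences leaves an open walk.

Cutting the walk at its colliders gives at most $\Delta+1$ pieces. Each has ends $\le j$, interior vertices $>j$, and no interior collider. Such a piece consists of two directed paths from a common top vertex to its ends. If the top is interior, both paths are descending. If the top is an end, then the top alone and the rest of the piece are both descending paths.

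By (3), the vertex set $W$ of the walk has size at most $2(\Delta+1)(D+1)S=r$. The walk is open in $G[W]$ given $Z\cap W$, which contradicts $r$-consistency. ∎

Next we analyze the orientation step. The exchange argument is of the kind used for local search on graphs with small separators (Mustafa and Ray, 2010).

**Proof of Proposition 7.** A connected set of size between $2$ and $r$ in the output contains no vertex selected in (O4), so it fits. This proves $r$-consistency, and the degree bound holds by construction.

Now make the additional assumptions and put $m=\mathrm{Ad}(G^*)$. Then $\Gamma$ is a subgraph of the skeleton of $G^*$, and every missing edge has both ends in $B$. We use the following observation.

$(*)$ *If a patch $W$ avoids $B$ and $|W|\le r$, its fitting orientations are exactly the DAGs Markov equivalent to $G^*[W]$.*

Indeed, $G^*[W]$ fits by the definition of $B$. For each unshielded triple $i-k-j$ in $W$ there is a statement $(\{i,j\},Z)\in\widehat{\mathcal I}$. In a fitting orientation, $k$ is a collider exactly when $k\notin Z$. Now apply (F1).

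*Free edges follow a forest.* Let $p(v)$ be the largest parent of $v$ in $G^*-B$, if there is one. Let $u\to v$ be an edge of $G^*-B$ that is free. Put $v_0=v$ and $v_{a+1}=p(v_a)$. Let $b$ be maximal such that $u$ is a parent of each of $v_0,\dots,v_b$, so $b+1\le\Delta$. We claim that $u=v_{b+1}$.

Otherwise $v_{b+1}>u$, and by maximality these two vertices are not adjacent. Then $u\to v_b\leftarrow v_{b+1}$ is an unshielded collider in the patch $W=\{u,v_0,\dots,v_{b+1}\}$, which has size at most $\Delta+2$. The path $u\to v_b\to\dots\to v_0$ thus begins with an edge that is directed in the CPDAG of $G^*[W]$. By (F2), $u\to v_0$ is directed there as well. By $(*)$ this edge is fixed, a contradiction.

*Cells.* The edges $p(v)\to v$ form a forest. While one of its trees has more than $\Delta s$ vertices, take a lowest vertex in it with at least $s$ descendants, and cut the edge above that vertex. The detached tree has between $s$ and $\Delta s$ vertices, so there are at most $m/s$ cuts. Call the final vertex sets *cells*. They are patches of size at most $\Delta s$.

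By the claim, if a free edge $u\to v$ of $G^*-B$ joins two cells, then $u$ is a parent of the head of a cut edge. There are at most $\Delta^2m/s$ such edges. Call an edge of $\Gamma$ *spoiled* if it is one of these or has an end within distance $\Delta+1$ of $B$. The number of spoiled edges is at most
$$x:=\Delta^2m/s+\Delta^{\Delta+3}|B| .$$
Call a triple spoiled if it contains a spoiled edge. There are at most $2\Delta x$ spoiled triples. By $(*)$, every unspoiled fixed edge is directed as in $G^*$.

*Steps (O2) and (O3).* Attach a triple to a cell if it contains a free edge inside that cell. Any two edges of a triple share a vertex, so a triple is attached to at most one cell.

Consider the move that directs all free edges inside one cell as in $G^*$. It changes only the triples attached to that cell. Afterwards the unspoiled ones among them agree with $G^*$, so they fit. When (O2) stops, the number of non-fitting triples attached to a cell is therefore at most the number of spoiled triples attached to it. An unspoiled triple attached to no cell has only fixed edges, so it also fits. Hence at most $2\Delta x$ triples do not fit, and (O3) deletes at most $6\Delta^2x$ edges.

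*Step (O4).* Let $W$ be connected after (O3), with $2\le|W|\le r$ and $W\cap B=\emptyset$. It carries an orientation of $\Gamma[W]$ in which all triples fit. This orientation has the unshielded colliders of $G^*[W]$ and no directed triangle. A shortest directed cycle would be chordless and of length at least four. But $G^*$ has an unshielded collider on every such cycle, so the orientation is acyclic. It fits by $(*)$. Thus (O4) selects only vertices within distance $r-1$ of $B$.

In total, the number of edges lost is at most
$$\Delta|B|+6\Delta^2x+\Delta^{r+1}|B|\le\varepsilon m/4+\Delta^{2r}|B|.\qquad∎$$

We now bound the local partial correlations, using the determinant expansion of Sullivant et al. (2010).

**Proof of Proposition 6.** Constants depend only on $b,\Delta,\kappa$.

If $y$ has density at most $\kappa$, then $\mathbb E|y-a|^{-1/2}\le\beta:=1+4\kappa$ for all $a$. Let $f$ be affine in each of $k$ independent variables of this kind, and let $a\ne0$ be the coefficient of their product. Integrating out one variable at a time gives
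$$\mathbb E|f|^{-1/2}\le\beta^k|a|^{-1/2}.\tag{4}$$

*One statement.* Fix an $r$-local statement, with $W$ as in Definition 5. Put $I=\{i\}\cup Z$ and $J=\{j\}\cup Z$. By the Cauchy–Binet formula,
$$f:=\det\Sigma_{I,J}=\sum_{|U|=|I|}\det\Phi_{I,U}\,\det\Phi_{J,U}\prod_{u\in U}v_u .$$
By (F5), this polynomial remains nonzero when all weights outside $G^*[W]$ are set to zero. By (F6), for some $U$ there are vertex-disjoint path systems from $U$ to $I$ and from $U$ to $J$ that use only edges of $G^*[W]$. Each has fewer than $r$ edges.

Let $g=\det\Phi_{I,U}$ and $h=\det\Phi_{J,U}$ in the full model. No system from $U$ to $I$ properly contains the edges of another, because the difference would be a nonzero circulation in a DAG. So, as a polynomial in the weights of the chosen system, $g$ has top coefficient $\pm1$, whatever the other weights are. By (4), $\mathbb E|g|^{-1/2}\le\beta^r$, and likewise for $h$.

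As a polynomial in $(v_u)_{u\in U}$, $f$ has top coefficient $gh$. By (4), Jensen's inequality and the Cauchy–Schwarz inequality,
$$\mathbb E|f|^{-1/4}\le\beta^{\Delta+1}\,\mathbb E|gh|^{-1/4}\le\beta^{\Delta+1+r}.$$
On $\mathcal W$ we have $|f|=|\rho_{ij\cdot Z}|(\det\Sigma_{I,I}\det\Sigma_{J,J})^{1/2}\le\kappa^{\Delta+1}|\rho_{ij\cdot Z}|$. Markov's inequality gives
$$\Pr(\mathcal W,\ |\rho_{ij\cdot Z}|\le t)\le e^{c_1r}t^{1/4}.\tag{5}$$

*Nearby statements.* Distances refer to the skeleton of $G^*$. For $R\ge r$, at most $\Delta^{2R(\Delta+1)}$ statements with endpoint $i$ lie entirely within distance $R$ of $i$. By (5), there is $c_2$ with the following property. Outside a subset of $\mathcal W$ of probability at most $e^{-br}/(\Delta+1)$, all the $r$-local ones among them have $|\rho|>e^{-c_2R}$ on $\mathcal W$. Apply this to $R_a=\zeta^ar$ for $a=0,\dots,\Delta$, where the integer $\zeta\ge2$ is chosen below. Assume from now on that $\mathcal W$ holds and none of these exceptional events occurs.

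*Distant conditioning variables.* The matrix $\Sigma^{-1}$ vanishes on pairs at distance greater than two, and $\|I-\Sigma^{-1}/\kappa\|\le1-\kappa^{-2}$. The expansion $\Sigma=\kappa^{-1}\sum_{k\ge0}(I-\Sigma^{-1}/\kappa)^k$ therefore gives the standard decay bound (cf. Demko et al., 1984)
$$|\Sigma_{xy}|\le\kappa\,e^{-\operatorname{dist}(x,y)/(2\kappa^2)} .$$

Let $(\{i,j\},Z)$ be any $r$-local statement. Since $|Z|\le\Delta$, for some $a\le\Delta$ no vertex of $Z$ has distance from $i$ in $(R_a,\zeta R_a]$. Let $Z_1$ be the part of $Z$ within distance $R_a$, and put $Z_2=Z\setminus Z_1$ and $Y=\{i,j\}\cup Z_1$. The set $W$ in Definition 5 may be taken connected, so $(\{i,j\},Z_1)$ is also $r$-local. Thus $|\rho_{ij\cdot Z_1}|>e^{-c_2R_a}$.

Conditioning on $Z_2$ changes the covariance of $Y$ by $\Sigma_{Y,Z_2}\Sigma_{Z_2,Z_2}^{-1}\Sigma_{Z_2,Y}$. Both covariance matrices have spectrum in $[1/\kappa,\kappa]$, and partial correlation is Lipschitz on this compact convex set. Hence
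$$|\rho_{ij\cdot Z}-\rho_{ij\cdot Z_1}|\le c_3e^{-(\zeta-1)R_a/\kappa^2}\le\tfrac12e^{-c_2R_a}$$
for a large enough constant $\zeta$. We conclude that $|\rho_{ij\cdot Z}|>\frac12\exp(-c_2\zeta^\Delta r)$. ∎

**Proof of Theorem 1.** On the event in (1), $G$ is $r$-consistent with $\mathcal P(G^*)$ by Proposition 7. Proposition 8(b) then gives part (a).

For (b), we may assume $m=\mathrm{Ad}(G^*)>0$. Apply Proposition 6 with $b=2\log\Delta+\log(8/\varepsilon)$, and put $\lambda=e^{-C_1r}$. Let $B_\lambda$ be the set of endpoints of $r$-local statements with $|\rho|\le\lambda$. Only the at most $2m$ non-isolated vertices can belong to it, so
$$\Delta^{2r}\,\mathbb E\big[|B_\lambda|\mathbb 1_{\mathcal W}\big]\le2m\Delta^{2r}e^{-br}\le\varepsilon m/4 .$$

Fix parameters in $\mathcal W$. Concentration of sample covariances and Lipschitz continuity give $\Pr(|\widehat\rho-\rho|\ge\lambda/2)\le c_4e^{-N\lambda^2/c_4}$ for each statement. Suppose $N\ge c_5\lambda^{-2}\log(n/\alpha)$ for a large constant $c_5$. The same bound under the null shows that the critical value of each test is at most $\lambda/2$. A union bound then shows that all statements with $|\rho|>\lambda$ are rejected, with probability at least $1-\alpha$. Since $r=O((\log n)^\gamma)$, the stated sample size suffices.

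Thus, with probability at least $1-2\alpha$, we have both $\mathcal P(G^*)\subseteq\widehat{\mathcal I}$ and $B\subseteq B_\lambda$. In that case $\mathrm{FNR}=1-\mathrm{Ad}(\widehat G)/m$. By Propositions 7 and 8(a), its mean over the random choices of Certify is at most
$$\frac\varepsilon4+\frac{\Delta^{2r}|B_\lambda|}m+\frac{1-\gamma}2+\frac\varepsilon2 .$$
Otherwise $\mathrm{FNR}\le1$. Averaging over the data and the parameters completes the proof. ∎

We turn to the lower bound. We sample edges with probability roughly inversely proportional to their length, as in Alwen et al. (2017). The precise weights are
$$\omega(k)=\int_{k-1/2}^{k+1/2}\frac{dw}w=\log\frac{2k+1}{2k-1}.$$

**Lemma 13.** *If $\theta:[L]\to\mathbb R$ takes at most $\ell$ values, then*
$$\sum_{u<v,\ \theta(u)\ge\theta(v)}\omega(v-u)\ge\frac L2\log\frac L\ell .$$

*Proof.* Call the pairs in the sum *inverted*. Let $t_1<\dots<t_k$ be the points at which $\theta$ takes a given value $y$, and define
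$$F_-(w)=\sum_{t_b<w}\frac1{w-t_b},\qquad F_+(w)=\sum_{t_b>w}\frac1{t_b-w}.$$
We first prove the following identity, which is closely related to Boole's classical lemma on sums of simple poles:
$$\int\min(F_-,F_+)\,dw=k\log k.\tag{6}$$
The integrand vanishes outside $[t_1,t_k]$. With $p(w)=\prod_b(w-t_b)$, we have $F_--F_+=p'/p$. On $(t_a,t_{a+1})$ this function decreases from $+\infty$ to $-\infty$ and has one zero $z_a$. Integrate $F_+$ over $(t_a,z_a)$ and $F_-$ over $(z_a,t_{a+1})$, and sum over $a$. The result is
$$\sum_{b=1}^k\Big(\sum_{a\ne b}\log|t_b-t_a|-\sum_{a=1}^{k-1}\log|t_b-z_a|\Big).$$
Each term equals $\log k$, because $\prod_{a\ne b}|t_b-t_a|=|p'(t_b)|=k\prod_a|t_b-z_a|$. This proves (6).

Now consider the interval $[x-\frac12,x+\frac12]$ for $x\in[L]$. Bound the integrand there by $F_-$ if $\theta(x)<y$, and by $F_+$ if $\theta(x)>y$. If $\theta(x)=y$, use $F_-$ on the left half and $F_+$ on the right half. In every case the interval contributes at most the sum of $\omega(|x-t_b|)$ over those $t_b$ that form an inverted pair with $x$.

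Summing over $x$ and $y$ counts each inverted pair at most twice. By convexity, the sum of $k\log k$ over the values of $\theta$ is at least $L\log(L/\ell)$. ∎

**Proof of Proposition 9.** Arrange $n_0$ vertices in $L$ levels of size $q=\lfloor n/L\rfloor$, and leave the others isolated. Put $\Omega=\sum_{u<v}\omega(v-u)$. Since $\omega(1)+\dots+\omega(k)=\log(2k+1)$, we have $\log L!\le\Omega\le L\log(2L)$.

Draw $m$ edges independently from the following distribution $\mu$. Choose levels $u<v$ with probability $\omega(v-u)/\Omega$, and direct an edge from a uniform vertex of level $u$ to a uniform vertex of level $v$.

*Orders.* For a linear order $\sigma$ of the $n_0$ vertices, let $E_\sigma$ be the set of possible edges that point forward in $\sigma$. Its trace on the sample is determined by an acyclic orientation of the sampled multigraph. An acyclic orientation is determined by its out-degrees, as one sees by removing sinks one at a time. So there are at most $\prod_x(\deg x+1)\le(2d+1)^{n_0}$ traces. By (F7), the nonnegative quantity $\max_\sigma(\widehat\mu(E_\sigma)-\mu(E_\sigma))$ has mean $O(\xi)$.

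*Degrees and cycles.* For large $n$, every expected degree is at most $2m\log(2L)/(\Omega q)\le3d$. By the Chernoff bound, a sampled edge has an end of degree greater than $6d$ with probability at most $2e^{-d}$. One draw produces a given pair with probability at most $2/(\Omega q^2)$. The expected number of cycles of length $k\ge2$ is thus at most $(2n_0m/(\Omega q^2))^k\le(2dL)^k$. So the expected number of edges on cycles of length at most $2L$ is $n^{o(1)}$.

Delete all edges on such cycles and all edges at vertices of degree greater than $6d$. By Markov's inequality, for some outcome at most $c\xi m$ edges are deleted, and $\widehat\mu(E_\sigma)\le\mu(E_\sigma)+c\xi$ for all $\sigma$. The resulting DAG satisfies (a).

For (b), let $F$ be a subgraph with no directed path of $\ell$ edges. Let $h(x)\in\{0,\dots,\ell-1\}$ be the length of the longest directed path in $F$ that ends at $x$. Let $\sigma$ sort the vertices by $h$, breaking ties by decreasing level. Then $E_\sigma$ consists of the possible edges along which $h$ strictly increases, and it contains $F$.

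Choose one uniform vertex independently in each level, and apply Lemma 13 to their values of $h$. Taking expectations gives
$$\mu(E_\sigma)\le1-\frac{L\log(L/\ell)}{2\Omega}\le1-\frac{\log(L/\ell)}{2\log(2L)} .$$
Together with the bound on $\widehat\mu(E_\sigma)$, this proves (b). ∎

**Proof of Lemma 10.** Consider a path $x_0\to\dots\to x_\ell$ in $\Pi$, and let $U$ be the ancestor set of $x_\ell$. Since directed paths are unique, $G[U]$ is a tree directed towards $x_\ell$. The marginal on $U$ is Markov with respect to its moral graph. We list the vertices of $U$ and assign new parents, so that each vertex is independent of the earlier ones given its new parents.

First list $x_0,x_\ell,x_1,x_{\ell-1},\dots$, giving each its (at most) two immediate predecessors in the list as parents. This is valid because the marginal on the path is a Markov chain.

Then process the vertices $y\in U$ by increasing distance from $x_\ell$. Append the unlisted members of the family $\{y\}\cup\mathrm{Pa}(y,G)$ one at a time. Give each the already listed members of this family as parents. The unlisted members and their ancestors are all off the path and not yet listed. Their only outside neighbors in the moral graph are the listed members of the family. So the required independence holds.

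The sets $U$ of different paths are disjoint ancestral sets, and hence independent. List all remaining vertices last, in topological order and with their parents from $G$. Then $P$ factorizes according to the new DAG. A vertex is adjacent only to its at most $d'$ neighbors in $G$, at most $d'-1$ other parents of its child in $U$, and at most four further path vertices.

Obtain $G_\Pi$ by deleting the edge $x_0\to x_\ell$ of each path. Obtain $P_\Pi$ by replacing each factor $p(x_\ell\mid x_0)$ with $p(x_\ell)$. Then $\mathrm{KL}(P\|P_\Pi)$ is the sum of the mutual informations between the ends of the paths, which is the stated expression. ∎

**Proof of Theorem 2.** We may assume that the threshold $\nu=\frac{1+\gamma}2+C_0\sqrt{\log\Delta/\Delta}$ is less than $1$. For large $C_0$, this forces $d=\lfloor(\Delta-3)/12\rfloor\ge2$. Let $G=G_n$ be given by Proposition 9. By part (a) of that proposition, directed paths in $G$ are unique. Let $P$ be a model on $G$ as in the theorem, and put
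$$\ell=\lceil(\log n)^\gamma+\log\log n\rceil,\qquad J=\ell^2\Delta^\ell=n^{o(1)}.$$

By (F5) and continuity in total variation, the guarantee $\Pr(\widehat G\preceq G')\ge1-\alpha$ extends to all linear Gaussian models on any DAG $G'$ of maximum degree at most $\Delta$. This includes unfaithful models and models with zero weights.

*Random paths.* Call a set of more than $\nu\,\mathrm{Ad}(G)$ edges of $G$ *rich*. Since $\log\ell/\log L\to\gamma$, the bound in Proposition 9(b) equals $(\frac{1+\gamma}2+c\xi+o(1))m$. For large $C_0$, every rich set exceeds it by at least $\xi m\ge n/2$. Removing paths one at a time shows that a rich set contains at least $n/(2\ell)$ directed paths of $\ell$ edges. The full edge set is rich, and it contains at most $n\Delta^\ell$ such paths.

Let $\Pi$ consist of $J$ such paths, drawn uniformly and independently of each other and of the estimator. A given rich set contains none of them with probability at most $e^{-\ell/2}$.

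Two paths have intersecting ancestor sets only if their last vertices are within distance $2L$. So each path conflicts in this way with at most $\Delta^{2L+\ell+1}=n^{o(1)}$ paths. Hence $\Pi$ satisfies the hypothesis of Lemma 10 with probability at least $1-J^2n^{o(1)}\cdot2\ell/n=1-o(1)$.

*Indistinguishability.* Fix such a family $\Pi$. The DAG $G_\Pi$ has maximum degree at most $12d+3\le\Delta$. Under $P$ we have $\|A\|\le1/2$, so all variables have variance in $[1,8]$. Because ancestor sets are trees, the covariance between the ends of a path is the variance of its first vertex times the product of its weights. Thus $\rho_\pi^2\le8(2\Delta)^{-2\ell}$, and
$$\mathrm{KL}(P^N\,\|\,P_\Pi^N)\le8NJ(2\Delta)^{-2\ell}\le8\ell^2(e/4)^\ell=o(1).$$
By Pinsker's inequality,
$$\Pr{}_P(\widehat G\not\preceq G_\Pi)\le\alpha+o(1).\tag{7}$$

*Conclusion.* Suppose that $\widehat G\preceq G$ and that the skeleton of $\widehat G$ contains a path $x_0,\dots,x_\ell$ of $\Pi$. In $G$, and therefore in $\widehat G$, the vertices $x_{a-1}$ and $x_{a+1}$ are d-separated by $\mathrm{Pa}(x_{a+1},G)$, which contains $x_a$. So the path has no collider in $\widehat G$, and it d-connects its ends given the empty set. In $G_\Pi$ these ends have no parents, so the empty set d-separates them. Hence $\widehat G\not\preceq G_\Pi$.

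If $\widehat G\preceq G$ and the recall exceeds $\nu$, then the skeleton of $\widehat G$ is rich. It then contains a path of $\Pi$ with probability $1-o(1)$ over the choice of $\Pi$. Averaging (7) over $\Pi$ gives
$$\Pr{}_P\big(\widehat G\preceq G\text{ and }1-\mathrm{FNR}(\widehat G,G)>\nu\big)\le\alpha+o(1).$$
Adding $\Pr_P(\widehat G\not\preceq G)\le\alpha$ completes the proof. ∎
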